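\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{Non-gaussian Dvoretzky-Milman embeddings without\\ rotation invariance or logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D$ be an $n\times m$ matrix with independent, standardized subgaussian entries, and let $\Gamma$ be a normalized $m\times d$ matrix with iid isotropic rows that satisfy $L_4-L_2$ norm equivalence. We show that if $m\geq C(d+\log n)/\eps^2$ and $\Gamma$ is within $c\eps$ of a Euclidean isometry, then with high probability $D\Gamma$ is, up to scaling, a $(1\pm\eps)$-embedding of $\ell_2^d$ in any given $n$-dimensional normed space whose critical dimension is at least $Cd/\eps^2$. This is the gaussian estimate, and the order of $m$ is optimal in this class of ensembles. The result removes the rotation invariance assumption and the factor $\log(1/\eps)$ from a theorem of Bartl and Mendelson, and it applies to the product of two matrices of random signs.
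\end{abstract}

\section{Introduction}

Dvoretzky's Theorem \cite{Dv} says that a normed space of large dimension has an almost Euclidean subspace whose dimension is large too. Milman \cite{Mi} showed that the subspace can be selected at random, and identified the parameter that governs its dimension. Let $\|\cdot\|$ be a norm on $\R^n$ with unit ball $K$, let $G$ be a standard gaussian vector in $\R^n$, and put
\[
R=\sup_{x\in S^{n-1}}\|x\|,\qquad d^\ast(K)=\left(\frac{\E\|G\|}{R}\right)^2 .
\]
The number $d^\ast(K)$ is the \emph{critical dimension} of $K$. Gordon's comparison inequality \cite{Go} and gaussian concentration give the following form of Milman's result (see also \cite{Sch,LT}).

\begin{Theorem}\label{thm:gordon}
Let $A$ be an $n\times d$ matrix with independent standard gaussian entries. For every $s>0$, with probability at least $1-2e^{-s}$,
\[
\sup_{u\in S^{d-1}}\big|\|Au\|-\E\|G\|\big|\leq R(\sqrt d+\sqrt{2s}).
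\]
\end{Theorem}

Thus $A/\E\|G\|$ is a $(1\pm\eps)$-embedding of $\ell_2^d$ when $d\leq c\eps^2d^\ast(K)$. A subspace that is adapted to $K$ can do better when $\eps$ is small, see \cite{KM}. Our subject is ensembles whose law, like that of $A$, does not depend on $K$.

If the gaussian entries are replaced by random signs, the conclusion fails already in $\ell_\infty^n$. Mendelson \cite{Me} discovered that one can get around this obstacle by using a \emph{product} $D\Gamma$. Here $D$ is an $n\times m$ random matrix and
\[
\Gamma=\frac1{\sqrt m}\sum_{i=1}^m\inr{X_i,\cdot}e_i\colon\R^d\to\R^m,
\]
where $X_1,\dots,X_m$ are independent copies of a random vector $X$, independent of $D$. He obtained isomorphic embeddings with $d\sim d^\ast(K)$ and $m\sim n$. An almost isometric version is due to Bartl and Mendelson \cite{BM}. Their theorem and ours share the following assumptions, in which $L\geq1$.

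\begin{tcolorbox}
\begin{enumerate}
\item[(H1)] $X$ is centred, its covariance is the identity, and $\|\inr{X,u}\|_{L_4}\leq L$ for every $u\in S^{d-1}$.
\item[(H2)] The entries of $D$ are independent. Each entry $\xi$ is centred, has variance one and is $L$-subgaussian, that is, $\|\xi\|_{L_p}\leq L\sqrt p$ for $p\geq 2$.
\end{enumerate}
\end{tcolorbox}

One also has to know that $\Gamma$ almost preserves the Euclidean norm. That is measured by
\[
\rho_{d,m}=\sup_{u\in S^{d-1}}\big|\|\Gamma u\|_2^2-1\big|.
\]
It is assumed in \cite{BM} that $\rho_{d,m}\leq B(d/m)^{2/\alpha}$ with high probability, for some $\alpha\geq4$. It is further assumed that $X$ is \emph{rotation invariant}, that the entries of $D$ are iid and symmetric, and that $d^\ast(K)\geq c\log n$. The main result there, \cite[Theorem 1.5]{BM}, states that for small $\eps$, large $n$, and
\begin{equation}\label{eq:BM}
d\leq c\frac{\eps^2}{\log(1/\eps)}d^\ast(K),\qquad m=C(d^\ast(K))^\alpha,
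\end{equation}
the following holds for a typical $\Gamma$. With $\PP_D$-probability at least $1-2\exp(-c\eps^2d^\ast(K))$, the function $\|D\Gamma u\|$ stays on $S^{d-1}$ within a factor $1\pm C\eps$ of some number $\Lambda\sim\E\|G\|$.

This leaves three gaps. The dimension $d$ is smaller than the gaussian one by a logarithmic factor. The inner dimension $m$ is at least of order $(d^\ast(K))^4$. And rotation invariance is still present in one of the factors: the proof needs all the one-dimensional marginals of $X$ to have almost the same law, which excludes a vector of random signs. Our main result closes all three.

\begin{tcolorbox}
\begin{Theorem}\label{thm:main}
There is a constant $c>0$ that depends only on $L$ for which the following holds. Assume (H1) and (H2), let $0<\eps<1$, and suppose that
\[
d\leq c\,\eps^2d^\ast(K)\qquad\text{and}\qquad m\geq \frac{d+\log n}{c\,\eps^2}.
\]
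There is an event of $\PP_X$-probability at least $1-2\exp(-c\eps^2m)$ such that, for every $(X_i)_{i=1}^m$ in that event that satisfies $\rho_{d,m}\leq c\eps$, with $\PP_D$-probability at least $1-3\exp(-c\eps^2d^\ast(K))$,
\[
\sup_{u\in S^{d-1}}\left|\frac{\|D\Gamma u\|}{\E\|G\|}-1\right|\leq\eps .
\]
\end{Theorem}
\end{tcolorbox}

\begin{Remark}
If $\rho_{d,m}\leq B(d/m)^{2/\alpha}$, Theorem \ref{thm:main} applies as soon as
\[
m\geq C(L,B,\alpha)\big(d\eps^{-\alpha/2}+\eps^{-2}\log n\big).
\]
Since $1\leq d\leq\eps^2d^\ast(K)$, this covers the value of $m$ in \eqref{eq:BM} when $d^\ast(K)\geq c\log n$. In the usual case $\alpha=4$ it suffices to take $m\sim d^\ast(K)+\eps^{-2}\log n$, rather than $(d^\ast(K))^4$. Moreover, the normalization $\Lambda$ is identified as $\E\|G\|$.
\end{Remark}

\begin{Remark}
Neither of the terms $d/\eps^2$ and $(\log n)/\eps^2$ can be improved under (H1) and (H2), see Proposition \ref{prop:lower}. If $X$ is rotation invariant and $\|X\|_2\leq L\sqrt d$, and one asks only for distortion $1+\eps$, the second term may be replaced by $\log n$, see Proposition \ref{prop:rot}. In that case, if $d^\ast(K)\geq c\log n$, then $m\sim d^\ast(K)$ works for every $\eps$.
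\end{Remark}

\begin{Example}
Let all the entries of $D$ and of $\sqrt m\,\Gamma$ be independent random signs. For $m\geq Cd/\eps^2$ we have $\rho_{d,m}\leq c\eps$ with probability at least $1-2\exp(-c'\eps^2m)$, see \cite[Theorem 4.6.1]{Ve}. Hence a product of two sign matrices with inner dimension $C(d+\log n)/\eps^2$ attains the gaussian dimension $d\sim\eps^2d^\ast(K)$ in every normed space.

The entries of $\Gamma$ may also be heavy-tailed. Let $X$ have iid standardized coordinates that are bounded in $L_q$ for some $q>4$. By \cite{Ti}, for $m\geq 2d$ and with probability at least $1-1/d$,
\[
\rho_{d,m}\leq C\Big(\max_i\|X_i\|_2^2/m+\sqrt{d/m}\Big).
\]
By Chebyshev's inequality, $\max_i\|X_i\|_2^2\leq d+C\sqrt{dm}$ with probability at least $0.99$. When both estimates hold, $\rho_{d,m}\leq C\sqrt{d/m}$, and the same order of $m$ suffices. The constants now depend on $q$ and on the $L_q$ bound.
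\end{Example}

The proof in \cite{BM} follows Milman's scheme: it shows that $\E_D\|D\Gamma u\|$ is almost constant, and that $\|D\Gamma u\|$ concentrates on an $\eps$-net. The first step is where rotation invariance is used, and the second produces the logarithm. We show instead that the whole operator $D\Gamma$ is a small perturbation of a gaussian one. For an operator $E$ from a Euclidean space to $\R^n$, set $\|E\|_{2\to K}=\sup_{\|u\|_2=1}\|Eu\|$.

\begin{tcolorbox}
\begin{Theorem}\label{thm:coupling}
Assume (H1) and (H2) and let $k\geq d+\log n$. There is an event $\Omega_k$ of $\PP_X$-probability at least $1-2e^{-k}$ with the following property. Fix $(X_i)_{i=1}^m\in\Omega_k$ for which
\[
\delta:=\rho_{d,m}+\sqrt{k/m}\leq 1/2 .
\]
Then $D$ can be coupled with a standard gaussian $n\times d$ matrix $A$ so that for every norm on $\R^n$ and every $s\geq1$, with probability at least $1-e^{-s}$,
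\[
\|D\Gamma-A\|_{2\to K}\leq C(L)\Big(\delta\,\E\|G\|+\min\big\{1,\delta+\sqrt{s/m}\big\}R\sqrt{d+s}\Big).
\]
\end{Theorem}
\end{tcolorbox}

For $s=d$ the bound is $C\delta(\E\|G\|+R\sqrt d)$, which is of the order of $\delta\,\E\|A\|_{2\to K}$. By comparison, Li and Woodruff \cite{LW} showed that a product of two \emph{gaussian} matrices is close to a gaussian matrix in total variation when $m\geq Cnd$.

The coupling is constructed row by row, by transporting each row along the heat flow. This way of bounding transport distances goes back to Otto and Villani \cite{OV}, and was combined with Stein kernels by Ledoux, Nourdin and Peccati \cite{LNP}. Bonis \cite{Bo} treated laws that have no Stein kernel by adding terms whose conditional expectation vanishes, and Fang and Koike \cite{FK} studied how the resulting $L_p$ bounds depend on $p$. We use these ideas. However, those works control the Euclidean length of the error, whereas an arbitrary norm calls for a bound in every direction, up to moments of order $\log n$. Such a bound, Theorem \ref{thm:row}, is the main new component here.

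\section{Preliminaries and a reduction}

From here on $c,C,C',\dots$ are positive constants that depend only on $L$, unless stated otherwise. Their values may differ between occurrences. We write $a\sim b$ if $ca\leq b\leq Ca$, and $\|\cdot\|_{\rm op}$ is the Euclidean operator norm. The variables $\sigma_1,\sigma_2,\dots$ are independent symmetric signs, independent of everything else.

\subsection{Standard facts}

The following can be found in \cite{LT,Ve}. Let $p\geq2$.
\begin{enumerate}
\item[(F1)] If $\xi_i$ are independent, centred and $L$-subgaussian, then $\|\sum_i x_i\xi_i\|_{L_p}\leq C\sqrt p\|x\|_2$.
\item[(F2)] \emph{Symmetrization and contraction.} For independent centred vectors $W_i$ in a normed space and deterministic vectors $v_i$,
\[
\E\Big\|\sum_i W_i\Big\|^p\leq2^p\,\E\Big\|\sum_i\sigma_i(W_i+v_i)\Big\|^p.
\]
If $|a_i|\leq b_i$, then $\E\|\sum_i\sigma_ia_iv_i\|^p\leq\E\|\sum_i\sigma_ib_iv_i\|^p$.
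\item[(F3)] A Lipschitz function $f$ of a standard gaussian vector satisfies $\|f-\E f\|_{L_p}\leq C\sqrt p\,{\rm Lip}(f)$. In particular, $(\E\|G\|^p)^{1/p}\leq\E\|G\|+CR\sqrt p$.
\end{enumerate}

\subsection{Reduction to two estimates}

For an $m\times d$ matrix $\Gamma$ with rows $\gamma_1,\dots,\gamma_m$, define
\[
H=\sum_{i=1}^m\sigma_i\gamma_i\gamma_i^\top,\qquad
\kappa_p(\Gamma)=\sup_{v\in S^{d-1}}\big(\E_\sigma\|Hv\|_2^p\big)^{1/p}.
\]
If $\Gamma$ is an isometry then $-{\rm Id}\preceq H\preceq{\rm Id}$, and so $\kappa_p(\Gamma)\leq1$. We need two estimates.

\begin{enumerate}
\item[(1)] \underline{The random matrix $\Gamma$ is well spread.} For $k\geq d$ there is an event $\Omega_k$ of probability at least $1-2e^{-k}$ on which, for every $p\geq2$,
\begin{equation}\label{eq:spread}
\kappa_p(\Gamma)\leq C\Big(\rho_{d,m}+\sqrt{(k+p)/m}\Big).
\end{equation}
\item[(2)] \underline{Coupling of a single row.} If $\Gamma_0\colon\R^d\to\R^m$ is a fixed isometry and $\xi$ is a row of $D$, then $\xi$ can be coupled with a standard gaussian vector $V$ in $\R^d$ so that for every $v\in S^{d-1}$ and $p\geq2$,
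\begin{equation}\label{eq:row}
\big\|\langle\Gamma_0^\top\xi-V,v\rangle\big\|_{L_p}\leq C\sqrt p\,\kappa_p(\Gamma_0).
\end{equation}
\end{enumerate}
They are proved in Sections \ref{sec:spread} and \ref{sec:row}. The norm $\|\cdot\|$ enters the proof of Theorem \ref{thm:coupling} only through the next lemma.

\begin{Lemma}\label{lem:rows}
Let $\sqrt{\log(en)/m}\leq\delta\leq1$ and set $\omega(p)=\min\{1,\delta+\sqrt{p/m}\}$. Let $E$ be an $n\times N$ random matrix with independent centred rows $E_j$, and assume that
\[
\|\inr{E_j,u}\|_{L_p}\leq\sqrt p\,\omega(p)\qquad\text{for all } j\leq n,\ u\in S^{N-1},\ p\geq2.
\]
Then for $s\geq1$, with probability at least $1-e^{-s}$,
\[
\|E\|_{2\to K}\leq C\big(\delta\,\E\|G\|+\omega(N+s)R\sqrt{N+s}\big).
\]
\end{Lemma}

\begin{proof}
Fix $u\in S^{N-1}$ and $q\geq2$. Write $G=(g_j)_{j=1}^n$ and put $\Phi(p)=e\sqrt p\,\omega(p)$, which is continuous, strictly increasing and unbounded. By Markov's inequality and the estimate $\PP(|g_j|>y)\geq e^{-2-y^2}$, for $p\geq2$,
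\[
\PP\big(|\inr{E_j,u}|>\Phi(p)\big)\leq e^{-p}\leq\PP(2+g_j^2>p).
\]
Hence $|\inr{E_j,u}|$ is stochastically dominated by $\Phi(2+g_j^2)$. By independence and (F2),
\[
\E\|Eu\|^q\leq2^q\,\E\Big\|\sum_{j=1}^n\sigma_j\Phi(2+g_j^2)e_j\Big\|^q .
\]
Let $h_j=|g_j|\IND_{\{g_j^2>4\log(en)\}}$ and $\bar\omega=\omega(2+\max_jg_j^2)$. The lower bound on $\delta$ gives
\[
\Phi(2+g_j^2)\leq C\delta(1+|g_j|)+C\bar\omega h_j .
\]
By contraction, Jensen's inequality, and $\|\cdot\|\leq R\|\cdot\|_2$,
\[
(\E\|Eu\|^q)^{1/q}\leq C\delta(\E\|G\|^q)^{1/q}+CR\,\|\bar\omega\|_{L_{2q}}\big\|\|h\|_2\big\|_{L_{2q}} .
\]
Since $\|\max_j|g_j|\|_{L_{2q}}\leq C\sqrt{q+\log n}$, we have $\|\bar\omega\|_{L_{2q}}\leq C\omega(q)$. Moreover,
\[
\E e^{h_j^2/4}\leq1+\sqrt2\,\PP\big(g_j^2>2\log(en)\big)\leq1+\frac{\sqrt2}{en}.
\]
Thus $\E\exp(\|h\|_2^2/4)\leq2$, and $\|\|h\|_2\|_{L_{2q}}\leq C\sqrt q$. Together with (F3),
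\[
(\E\|Eu\|^q)^{1/q}\leq C\big(\delta\,\E\|G\|+\omega(q)R\sqrt q\big).
\]
Take $q=N+s$ and a $1/2$-net $\mathcal N$ of $S^{N-1}$ with at most $5^N$ points. As $\|E\|_{2\to K}\leq2\max_{u\in\mathcal N}\|Eu\|$, the $L_q$ norm of $\|E\|_{2\to K}$ is at most ten times the last bound. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}, given \eqref{eq:spread} and \eqref{eq:row}]
Let $\Sigma=\Gamma^\top\Gamma$, so that $\|\Sigma-{\rm Id}\|_{\rm op}=\rho_{d,m}\leq1/2$. The matrix $\Gamma_0=\Gamma\Sigma^{-1/2}$ is an isometry, and
\[
\|\Gamma-\Gamma_0\|_{\rm op}=\|\Sigma^{1/2}-{\rm Id}\|_{\rm op}\leq\delta.
\]
Passing from $\Gamma$ to $\Gamma_0$ replaces $H$ by $\Sigma^{-1/2}H\Sigma^{-1/2}$. With $\omega$ as in Lemma \ref{lem:rows}, \eqref{eq:spread} therefore gives
\[
\kappa_p(\Gamma_0)\leq\min\{1,2\kappa_p(\Gamma)\}\leq C\omega(p).
\]
Apply \eqref{eq:row} independently to the rows $\xi^{(1)},\dots,\xi^{(n)}$ of $D$, and let $A$ have the resulting rows $V_1,\dots,V_n$. The rows $\Gamma^\top\xi^{(j)}-V_j$ of $D\Gamma-A$ are independent and centred. By (F1), for $u\in S^{d-1}$,
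\[
\big\|\langle\Gamma^\top\xi^{(j)}-V_j,u\rangle\big\|_{L_p}\leq C\sqrt p\,\big(\delta+\kappa_p(\Gamma_0)\big)\leq C'\sqrt p\,\omega(p).
\]
Since $k\geq\log(en)$, Lemma \ref{lem:rows} applies to $(D\Gamma-A)/C'$. Finally, $\omega(d+s)\leq2\omega(s)$ because $d\leq k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c\leq1/16$, and set $k=c\eps^2m$ and $s=c\eps^2d^\ast(K)$. Then $k\geq d+\log n$ and $s\geq d$. Fix a realization in $\Omega_k$ with $\rho_{d,m}\leq c\eps$, so that $\delta\leq2\sqrt c\,\eps\leq1/2$. Note that $R\sqrt s=\sqrt c\,\eps\,\E\|G\|$. By Theorems \ref{thm:gordon} and \ref{thm:coupling}, with probability at least $1-3e^{-s}$,
\[
\sup_{u\in S^{d-1}}\big|\|D\Gamma u\|-\E\|G\|\big|\leq C\sqrt c\,\eps\,\E\|G\| ,
\]
where $C$ does not depend on $c$. It remains to choose $c\leq C^{-2}$.
\end{proof}

\section{The matrix $\Gamma$ is well spread---proof of \eqref{eq:spread}}\label{sec:spread}

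Under (H1), a vector $\Gamma u$ may have a few large coordinates. We show that their contribution is controlled by $\rho_{d,m}$, and that the rest of the vector is flat.

\begin{Theorem}\label{thm:split}
Assume (H1) and let $k\geq d$. With probability at least $1-2e^{-k}$, for every $u\in S^{d-1}$ there are $x^u,y^u\in\R^m$ such that $(\Gamma u)_i^2=x_i^u+y_i^u$ for all $i$, and
\[
\|x^u\|_1\leq2\rho_{d,m}+C\sqrt{k/m},\qquad\|y^u\|_2\leq C/\sqrt m .
\]
\end{Theorem}

The proof uses the PAC-Bayesian method, whose application to quadratic forms comes from \cite{AC,Ol,AZ}.

\begin{proof}
Let $\pi_u$ be the gaussian measure on $\R^d$ with mean $u$ and covariance ${\rm Id}/d$. For $u\in S^{d-1}$ its relative entropy with respect to $\pi_0$ is $d/2$, and
\[
\int\|\theta\|_2^2\,d\pi_u(\theta)=2,\qquad\int\|\theta\|_2^4\,d\pi_u(\theta)\leq32.
\]
Suppose that $\E e^{h(X,\theta)}\leq1$ for every $\theta$. By Markov's inequality, $\int\exp(\sum_ih(X_i,\theta))\,d\pi_0\leq e^k$ with probability at least $1-e^{-k}$. On that event, the variational formula for relative entropy gives
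\begin{equation}\label{eq:pac}
\int\sum_{i=1}^mh(X_i,\theta)\,d\pi_u(\theta)\leq k+\frac d2\leq2k\qquad\text{for every }u\in S^{d-1}.
\end{equation}

Set $M=\sqrt{m/k}$, $w(\theta)=\inr{X,\theta}^2/M$ and $f=\min\{w,1\}$. Let $w_i,f_i$ be the same functions with $X_i$ in place of $X$. Since $f\in[0,1]$ and $w-w^2\leq f\leq w$,
\[
e^{f^2}\leq1+2w^2\qquad\text{and}\qquad e^{-f}\leq1-w+2w^2.
\]
By (H1), we may therefore use \eqref{eq:pac} for both
\[
h=f^2-\frac{2L^4\|\theta\|_2^4}{M^2}\qquad\text{and}\qquad h=-f+\frac{\|\theta\|_2^2}M-\frac{2L^4\|\theta\|_2^4}{M^2}.
\]
As $m/M^2=k$, with probability at least $1-2e^{-k}$ and for every $u\in S^{d-1}$,
\begin{equation}\label{eq:two}
\int\sum_if_i^2\,d\pi_u\leq Ck,\qquad\int\sum_if_i\,d\pi_u\geq\frac{2m}M-Ck.
\end{equation}

Put $y_i^u=\frac Mmf_i(u)$ and $x_i^u=\frac Mm(w_i(u)-1)_+$. With $\pi_u$-probability at least $1/2$ we have $|\inr{X_i,\theta}|\geq|\inr{X_i,u}|$. Hence $f_i^2(u)\leq2\int f_i^2\,d\pi_u$, and
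\[
\|y^u\|_2^2\leq CkM^2/m^2=C/m.
\]
Next, $(w_i-1)_+=w_i-f_i$ is a convex function of $\theta$, and $\frac Mm\sum_iw_i(\theta)\leq(1+\rho_{d,m})\|\theta\|_2^2$. By Jensen's inequality and \eqref{eq:two},
\[
\|x^u\|_1\leq\frac Mm\int\sum_i(w_i-f_i)\,d\pi_u\leq2(1+\rho_{d,m})-2+C\sqrt{k/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:spread}]
Let $\Omega_k$ be the event from Theorem \ref{thm:split}, and let $\mathcal N$ be a $1/4$-net of $S^{d-1}$ with at most $9^d$ points. Since $\inr{Hu,u}=\sum_i\sigma_i(\Gamma u)_i^2$,
\[
\|H\|_{\rm op}\leq2\max_{u\in\mathcal N}|\inr{Hu,u}|\leq2\max_{u\in\mathcal N}\|x^u\|_1+2\max_{u\in\mathcal N}\Big|\sum_i\sigma_iy_i^u\Big| .
\]
By (F1), the $L_{p+d}$ norm of the last maximum is at most $9C\sqrt{(p+d)/m}$.
\end{proof}

\section{Coupling of a single row---proof of \eqref{eq:row}}\label{sec:row}

In this section $\Gamma_0$ is a fixed isometry with rows $\gamma_i$, so that $\sum_i\gamma_i\gamma_i^\top={\rm Id}$. We discard the rows that vanish and write $\kappa_p=\kappa_p(\Gamma_0)$.

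\begin{Theorem}\label{thm:row}
Let $\xi_1,\dots,\xi_m$ be independent, centred, $L$-subgaussian random variables of variance one, and set $Y=\sum_i\xi_i\gamma_i$. On an extension of the probability space there is a standard gaussian vector $V$ in $\R^d$ such that for every $v\in S^{d-1}$ and $p\geq2$,
\[
\|\inr{Y-V,v}\|_{L_p}\leq C\sqrt p\,\kappa_p .
\]
\end{Theorem}

\subsection{Outline of the proof}

Let $g$ be a standard gaussian vector in $\R^d$, independent of $(\xi_i)$, and set
\[
Y_t=Y+\sqrt t\,g,\qquad\Delta_t=\E\big[Y-g/\sqrt t\,\big|\,Y_t\big].
\]
The laws of $Y_t/\sqrt{1+t}$ connect the law of $Y$ to the gaussian one. They can be realized by a flow whose velocity is a multiple of $\Delta_t$, so it suffices to control the marginals of $\Delta_t$.

With $z_i=\inr{\gamma_i,g}/\sqrt t$ we have $Y-g/\sqrt t=\sum_i(\xi_i-z_i)\gamma_i$. This sum is not small, but each summand may be replaced by any other that has the same conditional expectation given $Y_t$.

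\begin{tcolorbox}
We replace $\xi_i-z_i$ by a variable that is almost centred given $g$, and whose size is essentially $|z_i|$. Symmetrization and contraction then compare the marginals of $\Delta_t$ with those of $\sum_i\sigma_iz_i\gamma_i=Hg/\sqrt t$.
\end{tcolorbox}

If $\xi_i$ had a bounded Stein kernel $\tau$, one could use $z_i(\tau(\xi_i)-1)$. A random sign has no Stein kernel, and the next lemma provides a substitute for every subgaussian law.

\subsection{A one-dimensional construction}

\begin{Lemma}\label{lem:psi}
Let $\xi$ be centred and $L$-subgaussian with variance one. Let $z$ be an independent centred gaussian variable with standard deviation $\lambda>0$. There is a Borel function $\psi\colon\R^2\to\R$ such that
\begin{enumerate}
\item[(a)] $\E[\psi(\xi,z)\,|\,z+\lambda^2\xi]=\E[\xi-z\,|\,z+\lambda^2\xi]$;
\item[(b)] $|\psi(x,w)|\leq C(|w|+\lambda(1+|x|))$ for all $x,w$;
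\item[(c)] $b(w)=\E\psi(\xi,w)$ is continuously differentiable and $|b'|\leq C\lambda^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\lambda>1$, take $\psi(x,w)=x-w$. Assume from now on that $\lambda\leq1$.

\medskip\noindent
\underline{\bf Step 1:} \emph{The conditional laws.}
Let $\mu$ be the law of $\xi$. Its conditional law given $z+\lambda^2\xi=y$ is
\[
\nu_y(dx)=\ell(x,y)\,\mu(dx),\qquad\ell(x,y)=\frac{\exp(xy-\lambda^2x^2/2)}{N(y)},
\]
where $N(y)$ is the normalizing constant. Let $T(y)$ be the mean of $\nu_y$. By Jensen's inequality, $N(y)\geq e^{-1/2}$.

Choose $\beta=\beta(L)\geq1$ with $\E\exp(2\xi^2/\beta)\leq2$. Since $xy\leq x^2/\beta$ when $|x|\geq\beta|y|$, we have $\int_{\{|x|\geq\beta|y|\}}e^{x^2/\beta}\,d\nu_y\leq4$. Consequently,
\begin{equation}\label{eq:tail}
\nu_y(|x|\geq\beta|y|)\leq4e^{-y^2},\qquad\int|x|^j\,d\nu_y\leq C(1+|y|)^j\quad(j\leq6).
\end{equation}

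By H\"older's inequality and the bound on the fourth moment, $\E\xi_+=\E\xi_-\geq c$. For $0<c_0<1$, the Cauchy-Schwarz inequality gives $\E\xi_+\leq2c_0+\mu([c_0,1/c_0])^{1/2}$, and likewise for $\xi_-$. Thus, for a suitable $c_0=c_0(L)$, both intervals $I_\pm=\pm[c_0,1/c_0]$ have $\mu$-measure at least $c$. It follows that $N(y)\geq ce^{c_0|y|}$, and so
\begin{equation}\label{eq:wrongsign}
\nu_y(x\leq0)\leq Ce^{-c_0y}\quad(y\geq0),\qquad\nu_y(x>0)\leq Ce^{-c_0|y|}\quad(y\leq0).
\end{equation}
For $|y|\leq1$ we have $N(y)\leq C$, and therefore $\nu_y(I_\pm)\geq c$.

Since $\mu$ is subgaussian, we may differentiate under the integral sign. Now $\partial_y\ell=(x-T)\ell$, and $T'$ and $T''$ are the second and third central moments of $\nu_y$. By \eqref{eq:tail},
\begin{equation}\label{eq:dl}
|\partial_y^j\ell|\leq C(1+|x|+|y|)^j\ell\qquad(j\leq3).
\end{equation}
Suppose that a function $h(x,y)$ and its first two derivatives in $y$ are bounded by $C(1+|x|)$, and that for a given $y$ all three vanish when $x\notin S$. Then \eqref{eq:tail}, \eqref{eq:dl} and the Cauchy-Schwarz inequality yield
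\begin{equation}\label{eq:rule}
\Big|\frac{d^j}{dy^j}\int h(x,y)\,d\nu_y(x)\Big|\leq C(1+|y|)^3\nu_y(S)^{1/2}\qquad(j\leq2).
\end{equation}
Finally, from $0\leq1-e^{-\lambda^2x^2/2}\leq\lambda^2x^2/2$ we obtain
\begin{equation}\label{eq:zero}
|\ell(x,0)-1|\leq C\lambda^2(1+x^2),\qquad\text{and hence}\qquad|T(0)|+|T'(0)-1|\leq C\lambda^2 .
\end{equation}

\medskip\noindent
\underline{\bf Step 2:} \emph{Representing the nonlinear part of $T$.}
We construct a function $\phi(x,y)$, smooth in $y$, that satisfies
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi(x,0)=0,\qquad|\partial_y\phi|+|\partial_y^2\phi|\leq C,\\
\int\phi(x,y)\,d\nu_0(x)=0,\qquad\int\phi(x,y)\,d\nu_y(x)=T(y)-T(0)-T'(0)y.
\end{gathered}
\end{equation}
The function $T$ need not be Lipschitz, so we first remove its irregular part. Fix a smooth $\vartheta\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
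\[
\chi(x,y)=(1-\vartheta(y))\,x\,\vartheta\Big(\frac x{\beta y}\Big),\qquad\chi(x,0)=0.
\]
This function is supported in $\{|y|\geq1,\ |x|\leq2\beta|y|\}$. There the $j$-th derivative of $y\mapsto\vartheta(x/(\beta y))$ is bounded by $C|y|^{-j}$, for $j=1,2$. Since $\vartheta'(y)=0$ for $|y|\geq2$, it follows that $|\partial_y\chi|+|\partial_y^2\chi|\leq C$. Define
\[
r(y)=\int(x-\chi(x,y))\,d\nu_y(x)+\int\chi(x,y)\,d\nu_0(x)-T(0)-T'(0)y .
\]
Apply \eqref{eq:rule} to $h=x-\chi$, with $S=\R$ if $|y|\leq2$ and $S=\{|x|\geq\beta|y|\}$ otherwise. By \eqref{eq:tail}, $|r'|+|r''|\leq C$ on $\R$. On $[-1,1]$ we have $r(y)=T(y)-T(0)-T'(0)y$. Hence $r(0)=r'(0)=0$, and $|r'''|\leq C$ on $[-1,1]$ by \eqref{eq:dl}. In particular, $|r(y)|\leq C|y|$ for all $y$.

Next, let $F(y)=\nu_y(x>0)-\nu_0(x>0)$. Its derivative is the covariance of $x$ and $\IND_{\{x>0\}}$ under $\nu_y$, that is,
\[
F'(y)=\iint_{\{x>0\geq x'\}}(x-x')\,d\nu_y(x)\,d\nu_y(x')\geq0 .
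\]
On $[-1,1]$ we have $F'\geq c$ because $\nu_y(I_\pm)\geq c$, and the first three derivatives of $F$ are bounded by \eqref{eq:dl}. For $|y|\geq1$ we have $|F(y)|\geq c$ by monotonicity. Also, \eqref{eq:wrongsign} and \eqref{eq:rule}, applied to $\IND_{\{x\leq0\}}$ if $y\geq1$ and to $\IND_{\{x>0\}}$ if $y\leq-1$, give $|F'(y)|+|F''(y)|\leq C/|y|$.

Consider $a=r/F$. For $|y|\geq1$, the quotient rule and the bounds above show that $|a'|+|a''|\leq C$. For $|y|\leq1$ the same follows from the representation
\[
a(y)=\frac{\int_0^1r'(sy)\,ds}{\int_0^1F'(sy)\,ds},
\]
which also extends $a$ smoothly to the origin, with $a(0)=0$. Set
\[
\phi(x,y)=\chi(x,y)-\int\chi(\cdot,y)\,d\nu_0+a(y)\big(\IND_{\{x>0\}}-\nu_0((0,\infty))\big).
\]
The first three properties in \eqref{eq:phi} are now evident. The last follows from $aF=r$ and the definition of $r$.

\medskip\noindent
\underline{\bf Step 3:} \emph{The function $\psi$.}
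Define
\[
\psi(x,w)=\phi(x,w+\lambda^2x)+T(0)+T'(0)(w+\lambda^2x)-w .
\]
By \eqref{eq:phi}, the conditional expectation of $\psi(\xi,z)+z$ given $z+\lambda^2\xi=y$ is $T(y)$, which proves (a). Claim (b) follows from $|\phi(x,y)|\leq C|y|$ and \eqref{eq:zero}. As for (c),
\[
b'(w)=\int\partial_y\phi(x,w+\lambda^2x)\,d\mu(x)+T'(0)-1 .
\]
Replacing $w+\lambda^2x$ by $w$ changes the integral by at most $C\lambda^2$, as $\partial_y^2\phi$ is bounded. Replacing $\mu$ by $\nu_0$ then changes it by at most $C\lambda^2$, by \eqref{eq:zero}. The resulting integral is zero by \eqref{eq:phi}, and $|T'(0)-1|\leq C\lambda^2$.
\end{proof}

\subsection{The marginals of $\Delta_t$}

\begin{Lemma}\label{lem:velocity}
For every $t>0$, $v\in S^{d-1}$ and $p\geq2$,
\[
\|\inr{\Delta_t,v}\|_{L_p}\leq C\sqrt p\left(\frac{\kappa_p}{\sqrt t}+\frac{\kappa_2^2}{t^{3/2}}\right).
\]
\end{Lemma}

\begin{proof}
Set $x_i=\inr{\gamma_i,v}$, $z_i=\inr{\gamma_i,g}/\sqrt t$ and $\lambda_i=\|\gamma_i\|_2/\sqrt t$. Let $\psi_i$ and $b_i$ be given by Lemma \ref{lem:psi} for the pair $(\xi_i,z_i)$. If $P_i$ is the orthogonal projection onto $\gamma_i^\perp$, then
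\[
Y_t=\lambda_i^{-2}(z_i+\lambda_i^2\xi_i)\gamma_i+\Big(\sum_{j\neq i}\xi_j\gamma_j+\sqrt t\,P_ig\Big),
\]
and the vector in the large brackets is independent of $(\xi_i,z_i)$. By (a) and the tower property, $\xi_i-z_i$ and $\psi_i(\xi_i,z_i)$ have the same conditional expectation given $Y_t$. Therefore $\inr{\Delta_t,v}=\E[S_1+S_2\,|\,Y_t]$, where
\[
S_1=\sum_ix_i\big(\psi_i(\xi_i,z_i)-b_i(z_i)\big),\qquad S_2=\sum_ix_ib_i(z_i).
\]
By Jensen's inequality it suffices to bound $S_1$ and $S_2$ in $L_p$. Both bounds involve
\[
Q=\sum_i\|\gamma_i\|_2^2\,\gamma_i\gamma_i^\top=\E H^2,\qquad\text{for which}\qquad\|Q\|_{\rm op}=\kappa_2^2 .
\]

Given $g$, the summands of $S_1$ are independent and centred. Symmetrize conditionally on $g$, and then use (b) and contraction conditionally on $g$ and $(\xi_i)$. This gives
\[
\|S_1\|_{L_p}\leq2\Big\|\sum_i\sigma_ix_i\psi_i(\xi_i,z_i)\Big\|_{L_p}
\leq C\Big\|\sum_i\sigma_ix_iz_i\Big\|_{L_p}+C\Big\|\sum_ix_i\lambda_i\sigma_i(1+|\xi_i|)\Big\|_{L_p}.
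\]
The first sum on the right equals $\inr{Hv,g}/\sqrt t$, and its $L_p$ norm is at most $\kappa_p\sqrt{p/t}$. By (F1), the $L_p$ norm of the second is at most $C\kappa_2\sqrt{p/t}$, because $\sum_ix_i^2\lambda_i^2=\inr{Qv,v}/t$. Since $\kappa_2\leq\kappa_p$, we obtain $\|S_1\|_{L_p}\leq C\kappa_p\sqrt{p/t}$.

The variable $S_2$ is a function of $g$, and it is centred by (a). Its gradient is
\[
t^{-1/2}\Big(\sum_ib_i'(z_i)\gamma_i\gamma_i^\top\Big)v .
\]
By (c), the matrix in brackets lies between $-CQ/t$ and $CQ/t$ in the semidefinite order. Thus $S_2$ is $C\kappa_2^2t^{-3/2}$-Lipschitz, and (F3) gives $\|S_2\|_{L_p}\leq C\sqrt p\,\kappa_2^2t^{-3/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:row}}

Let $f_t$ be the density of $Y_t$, and put $\zeta_t=-\nabla\log f_t$. This vector field is smooth on $(0,\infty)\times\R^d$. Differentiating the gaussian kernel shows that
\[
\zeta_t(Y_t)=\E\big[g/\sqrt t\,\big|\,Y_t\big],\qquad\text{and so}\qquad Y_t-(1+t)\zeta_t(Y_t)=\Delta_t .
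\]
The heat equation for $f_t$ can be written as the continuity equation $\partial_tf_t+{\rm div}(\tfrac12\zeta_tf_t)=0$.

We use the following fact \cite[Proposition 8.1.8]{AGS}. Let a weakly continuous curve of probability measures solve the continuity equation on a bounded time interval. Suppose that the velocity field is locally bounded and locally Lipschitz in space, uniformly in time, and is integrable in space and time with respect to the curve. Then the flow of that field exists on the whole interval for almost every initial point, and it pushes the initial measure forward to the measure at each later time.

Set $t_0=\kappa_2^2\in(0,1]$. As $\E\|\zeta_t(Y_t)\|_2\leq\sqrt{d/t}$, the fact applies on every interval $[t_0,t_1]$. Hence the equation
\[
\dot U_t=\tfrac12\zeta_t(U_t),\qquad U_{t_0}=Y_{t_0},
\]
almost surely has a unique solution on $[t_0,\infty)$, and $U_t$ has the same law as $Y_t$. Put $V_t=U_t/\sqrt{1+t}$. Then
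\[
\dot V_t=-\frac{U_t-(1+t)\zeta_t(U_t)}{2(1+t)^{3/2}},
\]
and the numerator has the same law as $\Delta_t$. By Lemma \ref{lem:velocity}, for $v\in S^{d-1}$,
\[
\int_{t_0}^\infty\|\langle\dot V_t,v\rangle\|_{L_p}\,dt
\leq C\sqrt p\left(\kappa_p\int_0^\infty\frac{dt}{\sqrt t\,(1+t)^{3/2}}+\kappa_2^2\int_{t_0}^\infty\frac{dt}{t^{3/2}}\right)\leq C'\sqrt p\,\kappa_p .
\]
In particular, $V_t$ converges almost surely to a limit $V$. Its law is the limit of the laws of $Y_t/\sqrt{1+t}$, which is standard gaussian. By Minkowski's inequality, $\|\inr{V-V_{t_0},v}\|_{L_p}\leq C'\sqrt p\,\kappa_p$. Finally, $V_{t_0}=(Y+\sqrt{t_0}\,g)/\sqrt{1+t_0}$, so by (F1),
\[
\|\inr{V_{t_0}-Y,v}\|_{L_p}\leq t_0\|\inr{Y,v}\|_{L_p}+\sqrt{t_0p}\leq C\sqrt p\,\kappa_2 .
\]
The vector $V$ depends on neither $v$ nor $p$. This proves Theorem \ref{thm:row}, and with it Theorems \ref{thm:main} and \ref{thm:coupling}. \qed

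\section{On the size of the inner dimension}

Define the distortion of an operator $E\colon\R^d\to(\R^n,\|\cdot\|)$ by
\[
\dist(E)=\frac{\max_{u\in S^{d-1}}\|Eu\|}{\min_{u\in S^{d-1}}\|Eu\|}.
\]
The conclusion of Theorem \ref{thm:main} implies that $\dist(D\Gamma)<1+4\eps$ when $\eps<1/2$.

\subsection{Lower bounds}

\begin{Proposition}\label{prop:lower}
\begin{enumerate}
\item[(1)] Let $X$ and $D$ be standard gaussian and let $2\leq d\leq m$. For every norm, with probability at least $1/4$, $\dist(D\Gamma)\geq1+c\sqrt{d/m}$, where $c>0$ is an absolute constant.
\item[(2)] Let all the entries of $D$ and $\sqrt m\,\Gamma$ be independent copies of a bounded centred variable $\xi$, with $\E\xi^2=1$ and $\E\xi^3\neq0$. There are $c,\tau_0>0$, depending on the law of $\xi$, for which the following holds. Fix $d\geq2$ and $0<\tau\leq\tau_0$, and let $n\to\infty$ with $2(\log n)/m\to\tau^2$. Then, in $\ell_\infty^n$, $\dist(D\Gamma)\geq1+c\tau$ with probability tending to $1$.
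\end{enumerate}
\end{Proposition}

In (2), the critical dimension tends to infinity and $\rho_{d,m}\to0$ in probability. Thus all the conditions of Theorem \ref{thm:main} hold, other than the one involving $\log n$. Taking $\tau=4\eps/c$ shows that the conclusion fails for small $\eps$ when $m$ is a small multiple of $\eps^{-2}\log n$.

\begin{proof}
(1) Let $\lambda_+\geq\lambda_->0$ be the extreme eigenvalues of $\Sigma=\Gamma^\top\Gamma$, with orthonormal eigenvectors $u_\pm$. Put $w=\Sigma e_1-\Sigma_{11}e_1$. Since $\|w\|_2\leq\lambda_+-\lambda_-$ and $\lambda_-\leq\Sigma_{11}$,
\[
\lambda_+/\lambda_-\geq1+\|w\|_2/\Sigma_{11}.
\]
Conditioning on the first column of $\Gamma$ shows that $\|w\|_2/\Sigma_{11}$ is distributed as the ratio of the lengths of independent standard gaussian vectors in $\R^{d-1}$ and $\R^m$. It is therefore at least $c\sqrt{d/m}$ with probability at least $1/2$. Given $\Gamma$, the vectors $D\Gamma u_\pm/\sqrt{\lambda_\pm}$ are independent copies of $G$. Hence $\dist(D\Gamma)\geq\sqrt{\lambda_+/\lambda_-}$ with conditional probability at least $1/2$.

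(2) Fix $u\in S^{d-1}$ and condition on an infinite sequence $(X_i)_{i\geq1}$. The coordinates of $D\Gamma u/\sqrt m$ are independent copies of $S_m=\frac1m\sum_{i\leq m}\inr{X_i,u}\xi_i$. By the law of large numbers and convexity, almost surely and for every $\theta\in\R$,
\[
\frac1m\log\E_\xi e^{m\theta S_m}\longrightarrow\Psi(\theta)=\E_X\log\E_\xi e^{\theta\inr{X,u}\xi}.
\]
The function $\Psi$ is finite and smooth. Near zero,
\[
\Psi(\theta)=\frac{\theta^2}2+\frac{\eta_u\theta^3}6+O(\theta^4),\qquad\text{where}\quad\eta_u=\E\inr{X,u}^3\cdot\E\xi^3.
\]
By the G\"artner-Ellis Theorem \cite[Theorem 2.3.6]{DZ}, $S_m$ satisfies a large deviation principle whose rate function is the Legendre transform $\Psi^\ast(a)=a^2/2-\eta_ua^3/6+O(a^4)$. Thus, for small $a>0$,
\[
-\frac1m\log\PP_\xi(|S_m|>a)\longrightarrow J(a)=\min\{\Psi^\ast(a),\Psi^\ast(-a)\}=\frac{a^2}2-\frac{|\eta_u|a^3}6+O(a^4),
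\]
and $J$ is continuous and strictly increasing to the right of zero. The quantity $n\PP_\xi(|S_m|>a)$ tends to infinity if $J(a)<\tau^2/2$, and to zero if $J(a)>\tau^2/2$. Hence, in probability,
\[
\frac{\|D\Gamma u\|_\infty}{\sqrt m}\longrightarrow J^{-1}(\tau^2/2)=\tau+\frac{|\eta_u|\tau^2}6+O(\tau^3).
\]
It remains to compare $u=e_1$, for which $\eta_u=(\E\xi^3)^2$, with $u=(e_1-e_2)/\sqrt2$, for which $\eta_u=0$.
\end{proof}

\subsection{The rotation invariant case}

The second lower bound uses two marginals of $X$ that have different laws. For a bounded, rotation invariant $X$ that obstruction disappears. To show this, we combine Theorem \ref{thm:main} with the increment argument of Schechtman \cite{Sch}.

\begin{Proposition}\label{prop:rot}
There are constants $c,C>0$ that depend only on $L$ for which the following holds. Assume (H1) and (H2), that $X$ is rotation invariant, and that $\|X\|_2\leq L\sqrt d$ almost surely. Let $0<\eps<1$ and $N=\min\{m,d^\ast(K)\}$. If $d\leq c\eps^2N$ and $m\geq c^{-1}\log n$, then $\dist(D\Gamma)\leq1+\eps$ with probability at least $1-C\exp(-c\eps^2N)$.
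\end{Proposition}

\begin{proof}
We will take $c$ small; note that $N\geq1/c$. By (F1) and Lemma \ref{lem:rows} with $\delta=1$ and $s=m$, with probability at least $1-e^{-m}$,
\[
\|D\|_{2\to K}\leq C(\E\|G\|+R\sqrt m)\leq C'\sqrt{m/N}\,\E\|G\| .
\]
Fix such a $D$. For $u,u'\in S^{d-1}$ with $u'\neq\pm u$, consider the orthogonal vectors $a=(u+u')/2$ and $b=(u-u')/2$. Condition on all the $\|X_i\|_2$ and $\inr{X_i,a}$. The projections of the $X_i$ onto $a^\perp$ are then independent, and uniform on spheres of radius at most $L\sqrt d$.

The variables $\|D\Gamma a\pm D\Gamma b\|$ have the same conditional law. Each is a convex function of those projections, with Lipschitz constant at most $\|D\|_{2\to K}\|b\|_2/\sqrt m$. Such a function has subgaussian deviations from its mean, with a parameter that is at most $C$ times its Lipschitz constant. For $d\geq4$ this is concentration on a product of spheres, and for $d\leq3$ it is Talagrand's inequality for convex functions of independent bounded vectors (see \cite{Le} for both). Consequently, for all $u,u'\in S^{d-1}$ and $p\geq2$,
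\[
\big\|\,\|D\Gamma u\|-\|D\Gamma u'\|\,\big\|_{L_p(\PP_X)}\leq C\sqrt{p/N}\,\|u-u'\|_2\,\E\|G\| .
\]
By the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ve}, with probability at least $1-2e^{-s}$ the oscillation of $\|D\Gamma u\|$ on $S^{d-1}$ is at most $C\sqrt{(d+s)/N}\,\E\|G\|$. For $s=c\eps^2N$ and small $c$, that is at most $\frac\eps4\E\|G\|$.

Finally, $\inr{X,e_1}$ is $C$-subgaussian. By Bernstein's inequality, with probability at least $1-2e^{-c'm}$ the matrix $\Gamma e_1$ satisfies the condition on $\rho_{1,m}$ in Theorem \ref{thm:main}, used in dimension one and with accuracy $1/2$. The other conditions there hold if $c$ is small. Thus $\|D\Gamma e_1\|\geq\frac12\E\|G\|$ with probability at least $1-Ce^{-c''N}$. On the intersection of these events the minimum of $\|D\Gamma u\|$ on the sphere is at least $\frac14\E\|G\|$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}

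\bibitem{AZ} P.~Abdalla and N.~Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{AC} J.-Y.~Audibert and O.~Catoni. Robust linear least squares regression. \emph{Ann. Statist.} 39, 2011.

\bibitem{BM} D.~Bartl and S.~Mendelson. Optimal non-gaussian Dvoretzky-Milman embeddings. arXiv:2309.12069.

\bibitem{Bo} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{Dv} A.~Dvoretzky. Some results on convex bodies and Banach spaces. In \emph{Proc. Internat. Sympos. Linear Spaces}, Jerusalem, 1961.

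\bibitem{FK} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.

\bibitem{Go} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem{KM} B.~Klartag and S.~Moshe. A polynomial bound in Dvoretzky's theorem. arXiv:2610.03204.

\bibitem{Le} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LW} Y.~Li and D.~P.~Woodruff. The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887.

\bibitem{Me} S.~Mendelson. An isomorphic Dvoretzky-Milman Theorem using general random ensembles. arXiv:2010.14404.

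\bibitem{Mi} V.~D.~Milman. A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies. \emph{Funkcional. Anal. i Prilo\v{z}en.} 5, 1971.

\bibitem{Ol} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.

\bibitem{Sch} G.~Schechtman. A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989.

\bibitem{Ti} K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

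\end{thebibliography}

\end{document}
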